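# Boosting with Confidence Oracles: Tight Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Janodet, Nock, Sebban and Suchier (2004) adapted boosting to noisy grammatical inference by placing the confidence of an oracle in the exponent of the update rule. We determine the worst-case cost of this choice, for binary weak hypotheses of edge $\gamma$ and confidences whose magnitudes differ by a factor at most $\kappa$. The number of rounds is linear in $\kappa$, whereas the original bound is quadratic. We give its exact leading term, as the sample grows, for the best choice of nonnegative coefficients. For small $\gamma$, the worst long-run margin of their algorithm is of order $\sqrt{\gamma\ln(1+\gamma\kappa)/\kappa^3}$. If moreover the VC dimension $d$ of the weak hypotheses is large enough, the worst long-run generalization error is governed by $d\kappa^3/(\gamma\ln(1+\gamma\kappa))$, against $d/\gamma^2$ for ADABOOST. The lower bounds use adversarial weak learners, noise-free data and an oracle that is never wrong.

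## 1. Introduction

Boosting combines weak hypotheses, each slightly better than chance, into an accurate weighted vote. Its best-known algorithm, ADABOOST (Freund & Schapire, 1997), concentrates on misclassified examples, which is harmful when labels are noisy. To boost learners of deterministic finite automata (DFA) on such data, Janodet et al. (2004) introduced a *confidence oracle*. The oracle rates the label of each example, and the rating multiplies the exponent of the weight update. If every weak hypothesis has edge $\gamma$, they proved that about $2\kappa^2\gamma^{-2}\ln m$ rounds suffice to fit the trusted part of a sample of size $m$. Here $\kappa$ is the ratio between the largest and the smallest magnitude of a confidence.

This ratio can be large. With their nearest neighbor oracle, one word whose neighborhood vote falls close to the decision threshold is enough. The same kind of ratio appears in the cost-sensitive boosters that put costs in the exponent (Sun et al., 2007; Masnadi-Shirazi & Vasconcelos, 2011; see Nikolaou et al., 2016, for a survey).

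The case $\kappa=1$ is well understood. The optimal number of rounds goes back to Freund (1995). The worst long-run margin of ADABOOST is close to $\gamma/2$ for small $\gamma$ (Rätsch & Warmuth, 2005; Rudin et al., 2007). Its worst generalization error is of order $(D/m)\ln(m/D)$, where $D=d/\gamma^2$ and $d$ is the VC dimension of the weak hypotheses (Høgsgaard et al., 2023; Høgsgaard, 2026). We know of no matching bounds in $\kappa$. Two questions thus arise: (i) how much of the factor $\kappa^2$ can be removed by a better analysis, or by better coefficients? (ii) does the scheme keep the margins and the generalization guarantee of ADABOOST?

Table 1 gives the answers. One factor $\kappa$ can be removed from the number of rounds, and no nonnegative coefficients remove the other. This contrasts with gradient descent, where step sizes alone improve the dependence on the condition number (Altschuler & Parrilo, 2025). The statistical cost is higher. Up to a logarithm, $D$ grows as $\kappa^2$ until $\kappa$ reaches $1/\gamma$, and as $\kappa^3$ beyond.

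*Table 1.* Worst-case behavior. The first row gives leading terms for $m\to\infty$, then $\gamma\to0$. The other rows hold in the long run, up to absolute constants. Their lower bounds need $\gamma$ small, and the last one needs $d$ at least a large multiple of $\sqrt\kappa/\gamma+\ln m$.

| | ADABOOST | Janodet et al. (2004) | This paper |
|---|---|---|---|
| Rounds | $\dfrac{2\ln m}{\gamma^2}$ | $\le\dfrac{2\kappa^2\ln m}{\gamma^2}$ | $\dfrac{(\kappa+1)^2}{2\kappa}\cdot\dfrac{\ln m}{\gamma^2}$ |
| Margin | $\gamma$ | not studied | $\sqrt{\dfrac{\gamma\ln(1+\gamma\kappa)}{\kappa^3}}$ |
| $D$ | $\dfrac{d}{\gamma^2}$ | not studied | $\dfrac{d\kappa^3}{\gamma\ln(1+\gamma\kappa)}$ |

Section 2 recalls the algorithm. We determine the number of rounds in Section 3 and the margin in Section 4. Section 5 derives the bounds on the generalization error.

## 2. The Oracle-Based Algorithm BOOST

The sample $E$ consists of $m\ge2$ words, possibly repeated, with labels $y(x)=\pm1$ and confidences $q(x)\neq0$. The examples of $E_{\overline N}=\{x:q(x)>0\}$ are *trusted*, and the others are *suspicious*. Rescaling $q$ only rescales the coefficients, so we assume $1/\kappa\le|q(x)|\le1$.

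For a weak hypothesis $h_t$ with values $\pm1$, put $u_t(x)=y(x)h_t(x)$ if $x$ is trusted and $u_t(x)=1$ otherwise. Let $a_t=|q|u_t$. Algorithm 1 is the scheme of Janodet et al. (2004), for which we keep the name BOOST.

> **for all** $x\in E$ **do** $w_0(x)\leftarrow1/m$;
> **for** $t=0$ **to** $T-1$ **do**
> &emsp;$h_t\leftarrow \mathrm{WL}(E,\mathbf w_t)$;
> &emsp;$c_t\leftarrow$ the minimizer of $Z(c)=\sum_x w_t(x)e^{-ca_t(x)}$; $\;Z_t\leftarrow Z(c_t)$;
> &emsp;**for all** $x\in E$ **do** $w_{t+1}(x)\leftarrow w_t(x)e^{-c_ta_t(x)}/Z_t$;
> **return** $H_T=\sum_{t<T}c_th_t$;
>
> *Algorithm 1: Pseudo-code of BOOST.*

We write $W_t(x)=\exp(-\sum_{s<t}c_sa_s(x))$ for the unnormalized weights, $\Delta_t=-\ln Z_t$ and $C_T=\sum_{t<T}c_t$. The *margin* of $x$ is $y(x)H_T(x)/C_T$. Unraveling the update gives
$$\sum_{x\in E}W_T(x)=m\exp\Big(-\sum_{t<T}\Delta_t\Big).\tag{1}$$
This sum bounds the number of errors on $E_{\overline N}$, since a misclassified trusted example has $W_T(x)\ge1$. The weak learning assumption (WLA), with edge $\gamma\in(0,1)$, requires at each round that
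$$\sum_{x\in E_{\overline N}}q(x)W_t(x)\,(u_t(x)-\gamma)\ge0.\tag{2}$$
We suppose that $h_t$ errs on some trusted example, since otherwise it can be returned as it is. Then $c_t$ is the unique solution of
$$\sum_{x\in E}W_t(x)a_t(x)e^{-ca_t(x)}=0,\tag{3}$$
whose left-hand side decreases in $c$. Define $Q_t=\sum_xw_t|q|$, $\mu_t=\sum_xw_ta_t$ and $v_t=\sum_xw_tq^2$. Under the WLA,
$$\mu_t\ge\gamma Q_t\ge\gamma/\kappa,\qquad c_t\ge\tfrac12\ln\tfrac{1+\gamma}{1-\gamma}\ge\gamma.\tag{4}$$
The first part is immediate from (2). The second follows from Lemma 2 of Janodet et al. (2004).

Our upper bounds on rounds and margins allow suspicious examples. Our lower bounds use none, and describe $h_t$ through the signs $u_t$. Their words may be taken to be the letters of a large alphabet, so that each hypothesis is a DFA with two states.

One operation will be used repeatedly. To *cut* a set of weighted words *at level* $\eta$, sort them by decreasing weight. Set $u=+1$ on the shortest prefix that carries at least a fraction $(1+\eta)/2$ of the weight, and $u=-1$ on the rest. The idea of holding the edge near a prescribed value in this way comes from Rudin et al. (2007).

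## 3. The Optimal Number of Rounds

We start by improving the bound on $Z_t$. The proof combines the computation behind the inequality of Bennett (1962) with Kantorovich's inequality. Let $K=(\kappa+1)^2/(4\kappa)$, so that $\kappa/4\le K\le\kappa$.

**Lemma 1** *Under the WLA, each round of BOOST satisfies*
$$\Delta_t\ge\max\left\{\frac{\mu_t^2}{2v_t+2\mu_t/3},\ \frac{\mu_t}{2}\ln\Big(1+\frac{\mu_t}{v_t}\Big)\right\}.\tag{5}$$
*In particular, $\Delta_t\ge\gamma^2/(2K+2\gamma\kappa/3)\ge\gamma^2/(3\kappa)$.*

**Proof:** We drop the index $t$. For $|a|\le1$ and $c\ge0$, we have $e^{-ca}\le1-ca+a^2(e^c-1-c)$. Taking $r=\mu/v$ and $c=\ln(1+r)$ yields
$$\Delta\ge1-Z_t\ge v\big((1+r)\ln(1+r)-r\big).$$
The last factor is at least $r^2/(2+2r/3)$ and at least $(r/2)\ln(1+r)$, which proves (5). Averaging $(1-|q|)(|q|-1/\kappa)\ge0$ gives $v\le(1+1/\kappa)Q-1/\kappa\le KQ^2$. It remains to plug this and (4) into the first bound of (5). □

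So BOOST fits $E_{\overline N}$ as soon as $T>2K(1+4\gamma/3)\gamma^{-2}\ln m$. To see whether other coefficients do better, keep the update and the WLA, but allow any $c_t\ge0$, chosen after seeing $h_t$. The difficulty is that huge coefficients can concentrate the weight on a few words, and thereby force large edges. The next lemma shows that they gain almost nothing by doing so. Let $\psi_g(s)=\ln(\cosh s-g\sinh s)$, a convex function of $s$.

**Lemma 2** *Let $g>0$ and $g'=g+2/\sqrt n<1$. Start from $n$ words of weight 1. At each round, cut them at level $g$ and multiply their weights by $e^{-s_tu_t}$, where $s_t\ge0$ is arbitrary. After $T$ rounds, the total weight $W$ satisfies*
$$\ln\frac Wn\ge\sum_{t<T}\left(\psi_{g'}(s_t)-\frac{8s_t}{(1-g')\ln n}\right).$$

**Proof:** For weights $\omega_1\ge\dots\ge\omega_n$, define $N(\tau)=\sum_i\min(1,\omega_ie^{-\tau})$. For real $k\in(0,n)$, let $\tau_k$ be the unique solution of $N(\tau)=k$. The function $N/n$ is the tail of $\ln\omega_I+X$, with $I$ uniform and $X$ an independent standard exponential variable. Hence
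$$\int_0^n\tau_k\,dk=\sum_i(1+\ln\omega_i).\tag{6}$$
Our potential is the average of $\tau_k$ on a logarithmic scale:
$$\Phi=\frac2{\ln n}\int_{\sqrt n}^n\tau_k\,\frac{dk}k.$$
We have $\tau_k\le\ln(W/k)$, with equality at the start. So $\ln(W/n)$ is at least the total increase of $\Phi$.

Consider one round with step $s$, in which the first $J$ words have $u=+1$. Primes on $N$, $\tau_k$ and $\Phi$ denote values after the round. Put $p=(1+g')/2$ and $Y=pe^{-s}+(1-p)e^s$, so that $\ln Y=\psi_{g'}(s)$.

Suppose first that $\sqrt n\le k\le(1-p)J$, and let $\nu_i=\min(1,\omega_ie^{-\tau_k})$. These numbers are nonincreasing and sum to $k$. Since $\nu_i/\omega_i$ is nondecreasing, the share of the first $J-1$ words is no larger in $\nu$ than in $\omega$. Therefore
$$\sum_{i\le J}\nu_i\le\frac{1+g}2k+1\le pk.$$
Moreover $\nu_ie^{-su_i}/Y\le1$ for all $i$. For $i\le J$ this holds because $Y\ge e^{-s}$, and for $i>J$ because $\nu_i\le k/J\le1-p$. It follows that $N'(\tau_k+\ln Y)\ge\sum_i\nu_ie^{-su_i}/Y\ge k$, that is, $\tau_k'\ge\tau_k+\ln Y$.

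For the other scales, write $\tau'_k=\tau_k+s-\delta_k$. No weight grows by more than $e^s$, so $\delta_k\ge0$, and (6) gives $\int_0^n\delta_k\,dk=2sJ$. The integral of $\delta_k/k$ over $k>(1-p)J$ is thus at most $2s/(1-p)$. As $s\ge\ln Y$, we obtain
$$\Phi'-\Phi\ge\ln Y-\frac{4s}{(1-p)\ln n}.$$
Summing over the rounds proves the lemma. □

We can now identify the best possible rate. With $\alpha=\tanh^{-1}\gamma$, we have $e^{\psi_\gamma(s)}=\cosh(s-\alpha)/\cosh\alpha$. Consequently $\max\{\psi_\gamma(c),\psi_\gamma(c/\kappa)\}$ is minimal at $c^*$, with value $\ln\rho$, where
$$c^*=\frac{2\alpha\kappa}{\kappa+1},\qquad\rho=\sqrt{1-\gamma^2}\,\cosh\Big(\frac{\kappa-1}{\kappa+1}\,\alpha\Big)<1.$$

**Theorem 1** *Fix $\kappa\ge1$ and $\gamma\in(0,1)$.*

*(i) Under the WLA, the constant coefficient $c_t=c^*$ leaves at most $m\rho^T(\sinh c^*)/c^*$ errors on $E_{\overline N}$ after $T$ rounds.*

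*(ii) For every $\delta>0$ and all large $m$, there are a sample with confidences in $\{1/\kappa,1\}$ and a weak learner with the following property. Whatever the coefficients $c_t\ge0$, during the first $(1-\delta)\ln m/\ln(1/\rho)$ rounds the WLA holds, and each hypothesis gives the same prediction to two fixed words of opposite labels.*

**Proof:** (i) By convexity of $\psi_\gamma$, for $q\in[1/\kappa,1]$ and $u=\pm1$,
$$e^{-c^*qu}=e^{\psi_\gamma(c^*q)}-(u-\gamma)\sinh(c^*q)\le\rho-(u-\gamma)\sinh(c^*q).$$
By (2), the sum over $E_{\overline N}$ of $qW_t/\sinh(c^*q)$ is therefore multiplied by at most $\rho$ at each round. We conclude with $1/\sinh c^*\le q/\sinh(c^*q)\le1/c^*$.

(ii) The sample contains two words of opposite labels and confidence 1. The others form two pools of at least $n=\lfloor m/2\rfloor-1$ words each, with confidences $1$ and $1/\kappa$ respectively. Fix a small $\eta>0$. The weak learner cuts each pool at level $\gamma+\eta$. On both special words, it predicts the label of the heavier one. The product of their weights remains 1, so they contribute at least $-2$ to (2).

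Let $\varphi(s)=\psi_{\gamma+2\eta}(s)-\eta s$, and let $\bar c$ be the mean of the first $T$ coefficients. For large $n$, Lemma 2 and Jensen's inequality show that the pools weigh at least $ne^{T\varphi(\bar c)}$ and $ne^{T\varphi(\bar c/\kappa)}$. One of them thus weighs at least $ne^{T\Lambda}$, where
$$\Lambda=\min_{c\ge0}\max\{\varphi(c),\varphi(c/\kappa)\}<0.$$
The left-hand side of (2) is then at least $(\eta/\kappa)ne^{T\Lambda}-2$, which is nonnegative for $T\le\ln(\eta n/(2\kappa))/|\Lambda|$. Finally $\Lambda\to\ln\rho$ as $\eta\to0$, because $\varphi\to\psi_\gamma$ locally uniformly and the minimizers stay bounded. □

In (ii), no way of combining the hypotheses classifies both special words correctly. The optimal number of rounds is therefore $(1+o(1))\ln m/\ln(1/\rho)$. Since $\tanh s\le s$, we have $\ln(1/\rho)\le\alpha^2/(2K)$. Comparing with Lemma 1, the coefficients of BOOST are asymptotically optimal up to a factor $1+O(\gamma)$ for small $\gamma$, uniformly in $\kappa$.

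## 4. The Worst-Case Margin

We return to the coefficients of Algorithm 1. From now on,
$$z=\gamma\kappa,\qquad\ell=\ln(1+z),\qquad\theta=\sqrt{\frac{\gamma\ell}{\kappa^3}},\qquad\xi=\kappa\theta=\gamma\sqrt{\frac\ell z}\le\gamma.$$
Our goal is to prove that the worst margin is of order $\theta$.

### 4.1. A Guarantee over Two Rounds

By (1), margins are controlled by the ratio of the progress $\sum\Delta_t$ to the total coefficient $C_T$. A round may have a large coefficient and make little progress. We show that it then leaves the weight on examples of low confidence, so that the next round makes up for it.

**Lemma 3** *Under the WLA, each round satisfies either $\theta c_t\le5\Delta_t$, or both $\theta c_t\le1$ and (if there is a next round) $\theta c_t\le5\Delta_{t+1}$.*

**Proof:** Write $c=c_t$. If $c\le1$, equation (3) gives $\mu_t=\sum_xw_ta_t(1-e^{-ca_t})\ge cv_t/2$. By (5) and (4),
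$$\Delta_t\ge\frac{c\mu_t}{4+2c/3}\ge\frac{c\gamma}{5\kappa}\ge\frac{\theta c}5.$$

Suppose now that $c>1$ and $\Delta_t<\theta c/5$. Under $\mathbf w_{t+1}$, the variable $a_t$ has mean zero and $e^{ca_t}$ has mean $e^{\Delta_t}$. For $|a|\ge1/\kappa$, convexity gives $e^{ca}\ge\cosh s+\kappa a\sinh s$, where $s=c/\kappa$. Hence
$$\min(s,s^2)/3\le\ln\cosh s\le\Delta_t<\xi s/5.$$
So $s<3\xi/5$, which implies $\theta c=\xi s<3\xi^2/5\le1$ and $\Delta_t<3/25$.

Next we use $e^r-1-r\ge r^2/(2+|r|)$ with $r=ca_t$. Averaging under $\mathbf w_{t+1}$ gives $cv_{t+1}/3\le e^{\Delta_t}-1\le4\Delta_t/3$. Thus $v_{t+1}\le\theta$, and
$$\mu_{t+1}/v_{t+1}\ge\gamma/\xi=\sqrt{z/\ell}\ge z^{1/4},$$
because $\ell\le\sqrt z$. The second bound of (5) now yields
$$\Delta_{t+1}\ge\frac{\gamma}{2\kappa}\ln(1+z^{1/4})\ge\frac{\gamma\ell}{8\kappa}=\frac{\xi^2}8\ge\frac{\theta c}5.\qquad\square$$

### 4.2. A Weak Learner that Steers the Vote

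For the converse, we show that a few extra words let the weak learner drive BOOST to *any* vote whose margin on the other examples is a large enough multiple of $\theta$. There are three kinds of words:

- a *reservoir* of $b=\lceil16/\xi\rceil$ words, of confidence $1/\kappa$;
- two *stoppers* $x_1,x_2$, of confidence 1;
- a finite set $P$ of *passengers*, of confidence 1, which need not all occur in $E$.

If the reservoir loses weight slowly, passengers with a small margin are already negligible next to it, and the WLA no longer constrains the predictions on them.

The stoppers serve to slow this loss when $z$ is large. One stopper is heavy and supplies the edge, so the hypothesis can be nearly useless on the reservoir. The other is very light and misclassified, and ends the line search only after a long step. A short round then makes it heavy, and the two exchange roles.

Call a sample *regular* if the reservoir words and the stoppers occur with multiplicities within a factor 2 of each other, and the reservoir provides at least a third of the examples.

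**Lemma 4** *There is an absolute constant $A\ge240$ such that the following holds for $\gamma\le1/400$, $\kappa\ge1$ and every regular sample $E$. Let $f=\sum_{j=1}^Mp_jg_j$ be a convex combination of functions $g_j:P\to\{\pm1\}$, with $f\ge A\theta$ on the passengers that occur in $E$. Then BOOST has an infinite run satisfying the WLA in which $yH_T/C_T\to f$ on all of $P$. In this run, the restriction of each $u_t$ to $P$ is the constant 1 or one of the $g_j$.*

**Proof:** We add up the weights of the copies of each word. Let $\beta=\beta_t$ be the total weight $W_t$ of the reservoir, divided by $\kappa$. Let $r_1$, $r_2$ and $\pi$ be the weights of $x_1$, of $x_2$ and of all the passengers in $E$, divided by $\beta$. Put $\Gamma=10\gamma$ and $L=\kappa\xi$.

At each round we cut the reservoir at some level $\eta\in[\xi,\Gamma]$, and we shall check that $c_t\le\kappa$. A round thus multiplies the lighter reservoir words, relative to the heavier ones, by a factor in $[1,e^2]$. By induction their weights stay within a factor $e^2$ of each other. Each has a share below $8/b$, so the edge $\eta'$ on the reservoir lies in $[\eta,2\eta]$.

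After division by $\beta$, equation (3) reads $F(c_t)=0$, with
$$F(c)=\eta'\cosh\frac c\kappa-\sinh\frac c\kappa+\sum_{i=1,2}u_t(x_i)\,r_ie^{-cu_t(x_i)}+\zeta(c),$$
where $\zeta$ is the contribution of the passengers. The WLA reads $F(0)\ge\gamma(1+r_1+r_2+\pi)$. By Jensen's inequality,
$$\frac{\beta_{t+1}}{\beta_t}=\cosh\frac{c_t}\kappa-\eta'\sinh\frac{c_t}\kappa\ge e^{-2\eta c_t/\kappa}.\tag{7}$$
Say that the passengers are *light* if $\pi\le\xi e^{-\kappa}/10$. Then $|\zeta|\le\xi/10$ on $[0,\kappa]$, whatever their signs.

*Start-up.* Use level $\Gamma$, with $u_t=+1$ on stoppers and passengers. The WLA holds. Initially $r_1+r_2+\pi\le2\kappa$, and by (4) and (7) each round multiplies these three ratios by at most $e^{-\gamma/2}$. We have $c_t\le\kappa$ because
$$F(\kappa)\le2\Gamma\cosh1-\sinh1+2\kappa e^{-\kappa}+\xi/10<0.\tag{8}$$
We continue until $r_1+r_2<\Gamma/2$ and $\pi\le\pi_0$, where $\pi_0=(\xi/10)\exp(-\kappa-2M\kappa-5L)$.

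We shall define a time $t_0$, at which still $\pi\le\pi_0$, and a strategy for the reservoir and the stoppers from $t_0$ on. As long as the passengers are light at times $t_0,\dots,T-1$, whatever their signs, these rounds will satisfy the WLA and $c_t\le\kappa$, and we will have
$$G_T:=\ln(\beta_{t_0}/\beta_T)\le A\theta\,(C_T-C_{t_0})+5L.\tag{9}$$

Let $z_0$ be a large absolute constant. If $z\le z_0$, let $t_0$ be the end of the start-up, and keep treating the reservoir and the stoppers as before. The WLA holds since $\Gamma-\gamma\ge2\pi$, and (8) remains valid. By (7), $G_T\le20(\gamma/\kappa)(C_T-C_{t_0})$. This gives (9), as $\gamma/\kappa=\theta\sqrt{z/\ell}$ and $z/\ell$ is bounded.

Suppose now that $z>z_0$. Note that $L=\sqrt{z\ell}$, $\gamma\ell=\xi L$ and $\gamma/\xi\le e^{\ell/2}$. The quantities $\ell$, $\gamma/\xi$, $L/\ell$ and $z/L$ tend to infinity with $z$, and the estimates below assume that they are large.

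*Reaching a ready state.* Let $S=\ln(\Gamma^2/(r_1r_2))$. A state is *ready* if $\max(r_1,r_2)\in[\Gamma/4,4\Gamma]$ and $S\le8L$. After the start-up we shall always have $r_1,r_2\le4\Gamma$, so $F(0)\ge2\gamma$ suffices for the WLA.

Continue at level $\Gamma$, with both stoppers misclassified and all passengers correct, until $r_1+r_2\ge\Gamma/2$. In these rounds $F(0)\ge\Gamma/2$, (8) holds, $\pi$ decreases, and $r_1+r_2$ grows by a factor at least $e^{\gamma/2}$. The equation $F(c_t)=0$ gives $(r_1+r_2)e^{c_t}\le3\Gamma$, so by (7) the final sum is at most $4\Gamma$. As $r_1/r_2\in[1/2,2]$, the final state is ready. We call this time $t_0$.

*Stopped rounds.* A *stopped round* at level $\eta$ has $u_t(x_1)=+1$ and $u_t(x_2)=-1$. Put $\lambda=\ln(\eta/r_2)$, and assume that
$$2\le\lambda\le\kappa\eta/4-2,\qquad r_1e^{-\lambda}\le\xi/3.\tag{10}$$
Then
$$F(\lambda-\ln2)\ge\eta-\sinh(\eta/4)-\eta/2-\xi/10>0,$$
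$$F(\lambda+\ln3)\le2\eta+\xi/9-3\eta+\xi/10<0.$$
So $c_t$ lies between these two points, and in particular $c_t/\kappa\le\eta/4$. By (7), $\beta$ is multiplied by a factor in $[3/4,1]$. The round therefore ends with
$$|c_t-\lambda|\le2,\qquad r_1\le\xi,\qquad\eta/2\le r_2\le4\eta.\tag{11}$$

*Cycles.* In a ready state, name the stoppers so that $r_1\ge r_2$. Then $\Gamma e^{-S}/4\le r_2\le4\Gamma e^{-S}$. We play a cycle of two rounds, and denote by $c$ the coefficient of the first. The second is always a stopped round at level $\Gamma$, for which (10) implies $F(0)\ge\Gamma(1-e^{-2})-\xi/10\ge2\gamma$.

(a) If $S\ge L$, the first round is a stopped round at level $40\xi$. The WLA holds, since $F(0)\ge r_1-r_2\ge2\gamma$. Here $L-\ell/2-2\le\lambda\le8L+2$ and $\kappa\eta/4=10L$, so (10) holds and $c\ge L/2$.

By (11), the second round starts with $r_1\le\xi$ and $r_2\in[20\xi,160\xi]$. It has $2\le\lambda\le\ell/2$, so (10) holds again and its coefficient is at most $\ell$. By (7), $\ln\beta$ drops by at most $80\theta c$ in the first round, and by at most $20\gamma\ell/\kappa=20\theta L\le40\theta c$ in the second.

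(b) If $S<L$, the first round has level $\xi$ and both stoppers correct. The WLA holds, since $F(0)\ge r_1\ge2\gamma$. We have $L/2\le c\le3L\le\kappa$, because
$$F(L/2)\ge\xi-\sinh(\xi/2)-\xi/10>0,$$
$$F(3L)\le2\xi\cosh(3\xi)-3\xi+8\Gamma e^{-3L}+\xi/10<0.$$
This round changes $\beta$ by a factor in $[1/2,2]$. It ends with $r_1,r_2\le\xi$ and $r_2\ge\Gamma e^{-4L}/8$.

The second round has $2\le\lambda\le4L+3$, while $\kappa\Gamma/4=5z/2$. So (10) holds and its coefficient is at most $5L$. By (7), $\ln\beta$ drops by at most $2\theta c$ in the first round, and by at most $100\gamma L/\kappa\le c/2$ in the second.

In any round, $S$ changes by
$$\big(u_t(x_1)+u_t(x_2)\big)c_t+2\ln(\beta_{t+1}/\beta_t).\tag{12}$$
Hence $S$ does not increase in stopped rounds, and the first round of (b) leaves $S\le7L+2\ln2$. So $S\le8L$ throughout, and by (11) every cycle ends in a ready state.

Let $V$ be the total coefficient of the first rounds of type (b) before time $T$. Summing (12), and using $S\ge-\ln16$ at time $t_0$, gives $V\le G_T+5L$. The bounds in (a) and (b) give $G_T\le120\theta(C_T-C_{t_0})+V/2$. Together they prove (9).

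*The passengers.* From time $t_0$ on, let $B_j$ be the total coefficient of the earlier rounds in which $g_j$ was selected. At time $t$, we select a $g_j$ with $B_j\le p_j(C_t-C_{t_0})$. As coefficients are at most $\kappa$, the differences $B_j-p_j(C_T-C_{t_0})$ never exceed $\kappa$. They sum to zero, so for every $x\in P$,
$$\Big|\sum_{t_0\le t<T}c_tu_t(x)-f(x)(C_T-C_{t_0})\Big|\le2M\kappa.\tag{13}$$
If the passengers are light from $t_0$ to $T-1$, then (9), (13) and $f\ge A\theta$ give $\pi\le\pi_0e^{2M\kappa+5L}$ at time $T$. They are thus light at time $T$, and by induction forever. Since $C_T\ge\gamma T$, (13) proves the convergence. □

The weak learner needs no memory to produce this run. Include in $E$ a passenger on which all the $g_j$ equal 1, which we call a *clock*. By (7), its weight divided by $\beta$ decreases strictly, so $\mathbf w_t$ determines $t$. On any input that does not belong to the planned run, the weak learner can return the target $y$.

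**Theorem 2** *Let $\kappa\ge1$.*

*(i) Under the WLA, after any $T\ge6\kappa\gamma^{-2}\ln m$ rounds of BOOST, every trusted example has margin at least $\theta/22$.*

*(ii) If $\gamma\le\gamma_0:=1/(6A)$, there are a sample with confidences in $\{1/\kappa,1\}$ and a weak learner satisfying the WLA for which the margin of some example tends to $A\theta$.*

**Proof:** (i) Let $R=\sum_{t<T}\Delta_t$. Lemma 1 gives $R\ge2\ln m\ge1$, and Lemma 3 gives $\theta C_T\le10R+1\le11R$. By (1), a trusted $x$ has $q(x)y(x)H_T(x)\ge R-\ln m\ge R/2$. Since $q(x)\le1$, the claim follows.

(ii) Apply Lemma 4 with one copy of each word and two passengers: a clock, and a word on which $f=A\theta$. □

## 5. Consequences for Generalization

A small margin need not mean a large error. But Lemma 4 also controls the vote on words outside the sample, and so turns a bad vote with a positive margin into a bad run of BOOST. We build such votes from random hypotheses biased against unsampled points, an idea due to Grønlund et al. (2019) and used for ADABOOST by Høgsgaard et al. (2023). We prove the version that we need.

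**Lemma 5** *Let $1\le k\le n$, $0<\sigma\le1$ and $M_0=\lceil520\,ne^{\sigma^2k}/\sigma^2\rceil$. There is a set $\mathcal G\subseteq\{\pm1\}^n$ of size at most $1+(n+1)M_0$, containing the constant 1, with the following property. For each set $U$ of $k$ coordinates, some convex combination $f$ of $\mathcal G$ satisfies $f<0$ on $U$ and $f\ge\sigma/6$ elsewhere.*

**Proof:** Fix $U$. For a uniform sign vector $g$, let $\omega(g)=\prod_{i\in U}(1-\sigma g_i)\ge0$. This variable has mean 1 and second moment at most $e^{\sigma^2k}$. Each coordinate of $\omega(g)(g+\sigma\mathbf 1_U)$ has mean zero and variance at most $4e^{\sigma^2k}$.

Draw a batch of $M_0$ vectors. By Chebyshev's inequality, with probability at least $1/2$, the batch mean of $\omega$ is at least $1/2$ and the batch means of these $n$ coordinates all lie in $[-\sigma/8,\sigma/8]$. The $\omega$-weighted average $f_0$ of the batch is then within $\sigma/4$ of $-\sigma\mathbf 1_U$ in each coordinate. So $f=(f_0+\sigma/2)/(1+\sigma/2)$ has the required property.

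There are at most $2^n$ sets $U$. With positive probability, $n+1$ independent batches therefore contain a successful one for every $U$. □

For the upper bound we use Theorem 1 of Høgsgaard (2026). It states that, for a class of VC dimension $d$ and a fixed $\vartheta\in(0,1]$, with probability at least $1-\delta$ over $m$ independent examples, every convex combination whose margins on the sample all exceed $\vartheta$ has error
$$O\left(\frac{d\,\max\{1,\ln(\vartheta^2m/d)\}}{\vartheta^2m}+\frac{\ln(e/\delta)}m\right).$$

**Theorem 3** *There is an absolute constant $A_1$ such that the following holds. Let $\kappa\ge1$, $d\ge1$,*
$$D=\frac d{\theta^2}=\frac{d\kappa^3}{\gamma\ln(1+\gamma\kappa)},$$
*and let $E$ consist of $m\ge A_1D$ independent, identically distributed examples, all trusted.*

*(i) Fix a class of weak hypotheses of VC dimension at most $d$. With probability at least $1-\delta$, in every run of BOOST satisfying the WLA and for every $T\ge6\kappa\gamma^{-2}\ln m$, the generalization error of $H_T$ is at most*
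$$A_1\left(\frac Dm\ln\frac mD+\frac{\ln(e/\delta)}m\right).$$

*(ii) Suppose that $\gamma\le\gamma_0$ and $d\ge A_1(\sqrt\kappa/\gamma+\ln m)$. There are a noise-free distribution, an oracle with values in $\{1/\kappa,1\}$, a class of at most $2^d$ hypotheses, and a weak learner over this class that always satisfies the WLA, such that the following holds with probability at least $1/2$. For all large enough $T$, the generalization error of $H_T$ is at least*
$$\frac1{A_1}\,\frac Dm\ln\frac mD.$$

**Proof:** Part (i) follows from Theorem 2(i) and the bound above, with $\vartheta=\theta/23$.

For (ii), we take $A_1$ large and put
$$\sigma=6A\theta\le1,\qquad k=\lfloor d/(4\sigma^2)\rfloor,\qquad n=\lceil m/\ln(m/k)\rceil.$$
Then $k\ge20$ and $D/(288A^2)\le k\le D$. Half of the probability is spread uniformly over the reservoir, the two stoppers and a clock. The other half is spread uniformly over $n$ further passengers. The labels are given by an arbitrary fixed target $y$.

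The class consists of all $h=yu$, where $u$ is arbitrary on the reservoir and the stoppers, equals 1 on the clock, and belongs to the set $\mathcal G$ of Lemma 5 on the other passengers. It contains the target. Since $\ell\ge\gamma/2$, we have $b=O(\sqrt\kappa/\gamma)$. As $n$ and $\sigma^{-2}$ are at most $m$, the binary logarithm of the size of the class is at most $b+2+d/2+O(\ln m)\le d$.

By Chebyshev's inequality, the counts of the first $b+3$ words are all within 10% of their mean, except with probability $200(b+3)^2/m$. This is at most $1/10$, because $m\ge A_1/\xi^2$. Outside this event the sample is regular.

The expected number of the $n$ passengers that are missing from $E$ is
$$n\Big(1-\frac1{2n}\Big)^m\ge ne^{-2m/(3n)}\ge k\,\frac{(m/k)^{1/3}}{\ln(m/k)}\ge2k.$$
Their absences are pairwise negatively correlated, so the variance of this number is at most its mean. Hence at least $k$ are missing, except with probability $2/k\le1/10$.

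When both events occur, choose a set $U$ of $k$ missing passengers. Lemma 5 provides $f$ with $f<0$ on $U$ and $f\ge A\theta$ elsewhere. On this sample the weak learner follows the run of Lemma 4, and on all unplanned inputs it returns the target. For large $T$, the vote misclassifies all of $U$, which has probability $k/(2n)\ge(k/(4m))\ln(m/k)$. □

The error in (ii) is caused by running too long. Stop instead at $T=\lceil6\kappa\gamma^{-2}\ln m\rceil$. The vote then fits the sample, and the counting argument of Freund and Schapire (1997) bounds its error, with high probability, by $O(T(d+\ln m)/m)$. For $m=\lceil A_1D\rceil$, this is $O((\ln m)/\kappa)$. Fix $\gamma\le\gamma_0$ and let $d=\kappa$ grow. On the same run, the generalization error first becomes arbitrarily small and later rises above a positive absolute constant.

## 6. Conclusion

Placing confidences in the exponent costs a factor of order $\kappa$ in rounds, and the coefficients of Janodet et al. (2004) are nearly the best nonnegative ones for this purpose. In the range of Theorem 3, the worst-case cost in examples of a long run is a factor of order $\gamma\kappa^3/\ln(1+\gamma\kappa)$. These bounds give a reason to keep confidences away from zero, or to stop early. Our weak learners are adversarial, and we make no claim that a state merging algorithm such as RPNI* behaves like them. Whether the cubic regime persists when the weak learner returns the best hypothesis of its class remains open.
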